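# Whatever Can Be Learned Can Be Sketched: Optimal LSH Inference for Rotation-Invariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Representer Sketch replaces a trained model by tables indexed by locality-sensitive hashes of the query. We determine when such a replacement can be small. Take any class of models on the unit sphere that is closed under rotations and learnable from $n$ examples, and fix the accuracy. We prove that its predictions survive a Gaussian projection to $O(n)$ dimensions, with no margin or continuity assumption. If the models are $\Lambda$-Lipschitz, each has a sketch of $O(n^2\log(n\Lambda))$ bits that answers any query from one concatenated L2 LSH value of $O(n\log(n\Lambda))$ bits. Neither bound involves the input dimension or the architecture. Both are optimal up to constant factors once $\Lambda$ exceeds a fixed power of $n$. Conversely, a sketch of $s$ bits gives a learner that uses $O(s)$ examples.

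## 1 Introduction

Large models are expensive to store and to evaluate. Liu, Coleman and Shrivastava [1] proposed to discard the model after training and keep a few tables addressed by Euclidean locality-sensitive hashing (L2 LSH). Their experiments show large savings, and they present the method as one for arbitrary learned models. Their justification is that the L2 LSH kernel is universal. Universality gives no bound on the size of the sketch, and a general Lipschitz function of $d$ variables needs exponentially many bits in $d$. A useful bound must use some property of learned models.

**Efficient Inference:** The natural property is that the model *was learned*, from a limited number $n$ of examples. Storing those examples still costs $nd$ numbers. In general the factor $d$ cannot be removed: Section 4.1 gives a 1-Lipschitz class, learnable from $O(1)$ examples, whose sketches need $\Omega(d)$ bits.

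**Our Proposal:** We show that rotational symmetry removes this factor. The symmetry holds for fully connected networks whose first layer is constrained in Frobenius or operator norm, and for norm balls of radial kernels. It can also come from the algorithm. If a rotation-equivariant algorithm learns $f$ under every input distribution, then it learns every rotation of $f$.

The main step shows that a learnable invariant class is insensitive to the particular error that a random projection makes, however steep its members are. If this error changed the prediction, we could switch it on or off independently at $2n$ points by rotating the model. No learner with $n$ examples could then succeed.

**Contribution:** At fixed accuracy, we prove the following for every rotation-invariant class learnable from $n$ examples.

- Predictions can be recovered from $O(n)$ Gaussian projections of the query, with no regularity beyond measurability (Theorem 1).
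- Every $\Lambda$-Lipschitz class of this kind has L2 LSH sketches of $O(n^2\log(n\Lambda))$ bits (Theorem 2). It is therefore learnable online and with pure differential privacy, at a cost independent of $d$ (Corollary 1).
- The memory and the hash length are optimal among all sketching schemes (Theorem 3).

## 2 Related Work

### 2.1 Compression and Generalization

Size-independent sample complexity bounds are known for many norm-bounded networks [4, 5]. Several generalization bounds are proved by compressing the network layer by layer [5, 6]. We go in the other direction, from an arbitrary learner to a compressed model. Sample compression schemes [7] also go in this direction, but they retain whole examples, each with $d$ coordinates.

### 2.2 Locality Sensitive Hashing and Random Projection

The $K$-fold concatenated L2 LSH function [3] of width $w$ is
$$h(x)=\lfloor (Gx+b)/w\rfloor\in\mathbb Z^K. \tag{1}$$
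Here $G\in\mathbb R^{K\times d}$ has independent $N(0,1/K)$ entries and $b$ is uniform on $[0,w)^K$. RACE [2] and the Representer Sketch [1] use such hashes to estimate kernel sums.

Arriaga and Vempala [8] showed that concepts with a margin survive random projection, and deduced that they are learnable. Theorem 1 is a converse for invariant classes. The closest construction to ours is that of Balcan, Blum and Vempala [9]. For large-margin linear separators, they project onto the span of sampled points and then apply a random projection. Our reconstruction uses sketched least squares [10]. The link between rotation equivariance and the span of the data appears in [11], and equivariance is used for sample complexity lower bounds in [12].

### 2.3 One-Way Communication

A sketch is a one-way message from the holder of the model to the holder of the query. Under product distributions, the optimal length is governed by the VC dimension [13]. For general distributions, the bound of Jain and Zhang [14] multiplies the VC dimension by a mutual information, which can be of order $d$ on a discretized sphere. Worst-case one-way complexity characterizes pure private learning [15]. Theorem 2 bounds this worst-case complexity by the sample complexity, with no factor of $d$.

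## 3 Sketching Any Learnable Rotation-Invariant Model

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants. A class $\mathcal F$ of Borel functions $\mathbb S\to[0,1]$ is *rotation-invariant* if $f\circ U\in\mathcal F$ for all $f\in\mathcal F$ and $U\in O(d)$.

Fix $0<\varepsilon\le 1/2$ and put $\delta=1/100$. Let $[y]$ be $y$ rounded down to a multiple of $\varepsilon/4$, and let $Q\le 1+4/\varepsilon$ be the number of rounded values.

**Definition 3.1.** The class $\mathcal F$ is *$(n,\varepsilon)$-learnable* if there is a measurable, possibly randomized rule $\mathcal A$ with values in $[0,1]$ such that
$$\Pr\Big(\big|\mathcal A\big((x_i,[f(x_i)])_{i\le n};x\big)-f(x)\big|>\varepsilon\Big)\le\delta$$
for every $f\in\mathcal F$ and every distribution $\mu$ on $\mathbb S$, where $x_1,\dots,x_n,x$ are independent with law $\mu$.

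For example, by symmetrization and contraction, it suffices that the worst-case Rademacher complexity on $n$ points is at most $\varepsilon/300$. The bounds of [4, 5] can therefore be inserted directly.

Throughout this section, $\mathcal F$ is rotation-invariant and $(n,\varepsilon)$-learnable, and $f\in\mathcal F$. With $C_0$ a large absolute integer, we set
$$m=\lceil 8n\ln Q/\delta\rceil=O\big(n\log(1/\varepsilon)\big),\qquad K=C_0m.$$
All proofs are in the appendix.

### 3.1 Ingredient 1: A Representer Theorem from Learnability

Call a subspace $V\subseteq\mathbb R^d$ of dimension $k$ *admissible* if $1\le k\le 2m$ and either $d-k\ge 2n$ or $V=\mathbb R^d$. Let the columns of $B\in\mathbb R^{d\times k}$ be an orthonormal basis of $V$. Let $e$ be a uniformly random unit vector in $V^\perp$, with $e=0$ if $V=\mathbb R^d$. For $v\in\mathbb R^k$ with $|v|\le1$, put
$$X(v)=Bv+\sqrt{1-|v|^2}\,e.$$
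Thus $X(B^\top x)$ keeps the component of $x$ in $V$ and randomizes the direction of the rest.

**Lemma 1.** *For every distribution $\mu$ on $\mathbb S$ there is an admissible $V$ such that*
$$\Pr_{x\sim\mu,\,e}\big(|f(X(B^\top x))-f(x)|>2\varepsilon\big)\le 7\delta.$$

### 3.2 Ingredient 2: Stability Without Continuity

A hash function chosen independently of $f$ does not know $V$, so it yields only a noisy estimate of $B^\top x$. Controlling this noise through the Lipschitz constant would cost a power of $\Lambda$. The next lemma uses the learner instead.

**Lemma 2.** *Let $V\ne\mathbb R^d$ be admissible, let $N=2n$, and let $v,v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^k$. Put $r=\sqrt{1-|v|^2}$, and let $\Delta$ be the matrix with columns $v_i-v$. Suppose that*
$$\|\Delta\|\le r/2,\qquad |\Delta^\top v|\le r^2/4. \tag{2}$$
*Then for every real $t$,*
$$\frac1N\sum_{j=1}^N\Pr\big(|f(X(v_j))-t|>4\varepsilon\big)\le\Pr\big(|f(X(v))-t|>2\varepsilon\big)+4\delta .$$

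The first condition in (2) bounds an operator norm. Each displacement may therefore have length of order $r$, provided the displacements point in different directions.

### 3.3 Bridging the Gap: From a Learned Subspace to a Random Projection

Given $H\in\mathbb R^{K\times k}$ with pseudoinverse $H^+$, and $z\in\mathbb R^K$, define
$$a=H^+z,\qquad \tau=\frac{\|H^+\|_F^2}{K},\qquad \rho=|z-Ha|\sqrt{\frac{(1-\tau)_+K}{K-k}},\qquad \operatorname{rec}(H,z)=\frac{(a,\rho)}{|(a,\rho)|}\in\mathbb R^{k+1}.$$
Here and below, normalizing the zero vector gives the first coordinate vector.

For $H=GB$ and $z=Gx$, the vector $a$ estimates $B^\top x$, and $\rho$ estimates the distance from $x$ to $V$. The factor $1-\tau$ cancels the length that noise adds to $a$. This cancellation is what secures the second condition in (2).

**Theorem 1 (Learnable models survive random projection).** *For every distribution $\mu$ on $\mathbb S$ there is an admissible $V$ such that the point*
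$$\hat x=[B\ \ e]\operatorname{rec}(GB,Gx)$$
*satisfies*
$$\Pr_{x\sim\mu,\,G,\,e}\big(|f(\hat x)-f(x)|>4\varepsilon\big)\le 0.12 .$$

The point $\hat x$ depends on $x$ only through $Gx$, and it may be far from $x$. The only facts about labels used in the proof are the triangle inequality and the number $Q$. So the theorem also holds for hard classifiers with $Q$ classes, where $K=O(n\log Q)$ and the conclusion is $f(\hat x)=f(x)$.

### 3.4 The Whole Recipe

A *sketching scheme* has a random seed that is independent of the model and the query. From the seed and $f$, a randomized encoder produces a bit string. From the seed and $x$, a hash value is computed. The answer is a function of the seed, the string and the hash value. As in public-coin communication, the seed is not charged to the model.

**Theorem 2 (Learnable models have small sketches).** *Suppose also that every member of $\mathcal F$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $h_1,\dots,h_L$ be independent hashes of the form (1), with $w=c\varepsilon/(\Lambda K)$ and coordinates clipped to $\pm\lceil3/w\rceil$. For every $f\in\mathcal F$ there is a random table $S$ such that, for every $x\in\mathbb S$,*
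$$\Pr\Big(\big|\operatorname{median}_{l\le L}S[l,h_l(x)]-f(x)\big|>6\varepsilon\Big)\le e^{-2L/9}.$$
*For $L=1$ the probability is at most $1/6$. Each hash value has*
$$O\big(m\log(m\Lambda/\varepsilon)\big)\ \text{bits},$$
*and each row of $S$ is determined by the seed and a string of*
$$O\big(m^2\log(m\Lambda/\varepsilon)\big)\ \text{bits}.$$

We first build a row for a given query distribution $\mu$. Put $k'=\min(k+1,d)$. Let $\Phi$ consist of the first $k'$ columns of $[B\ e]$, and let $J:\mathbb R^{k'}\to\mathbb R^d$ pad with zeros. Given a stored matrix $H'$ and a bucket $j$, define $\pi(j)$ as follows: take the first $k'$ coordinates of $\operatorname{rec}(H',wj)$, round them to multiples of $w$, and normalize.

> **Algorithm 1: Construction of one row**
>
> 1. Choose $V$ by Lemma 1 and draw $e$.
> 2. Obtain $H'$ from $GB$ by clipping entries to $[-3,3]$ and rounding to multiples of $w$.
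> 3. Draw $x_1,\dots,x_n\sim\mu$. Set $\pi_i=\pi(h(x_i))$ and $y_i=[f(\Phi\pi_i)]$.
> 4. Store $k$, $k'$, $H'$, the labels $y_i$, and the vectors $\pi_i$ before normalization. Discard $\Phi$.

> **Algorithm 2: Inference at $x$**
>
> 1. For each row $l$, compute $j=h_l(x)$.
> 2. From the data of that row, evaluate $S[l,j]=\mathcal A\big((J\pi_i,y_i)_{i\le n};J\pi(j)\big)$.
> 3. Return the median of the $L$ values.

The coins of $\mathcal A$ are part of the seed. A minimax argument mixes the encoders for different $\mu$ into one that works for every query.

**Memory Requirement:** A row stores $O(m^2)$ numbers. The Lipschitz constant affects only their precision.

**Computation Requirement:** A row needs $O(md)$ arithmetic operations for hashing and $O(m^3)$ for reconstruction. It then makes one call to $\mathcal A$ on points supported on at most $2m+1$ coordinates. Algorithm 1 evaluates the original model only $n$ times.

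**Corollary 1.** *Under the hypotheses of Theorem 2, put $s=Cm^2\log(m\Lambda/\varepsilon)\log(1/\varepsilon)$, and use the absolute loss with labels in $[0,1]$.*

1. *There is an online learner whose expected regret against $\mathcal F$ is at most $7\varepsilon T+\sqrt{sT}$ on every fixed sequence of length $T$.*
2. *There is a $\gamma$-differentially private agnostic learner with expected excess risk at most $8\varepsilon$ that uses $O(s/\varepsilon^2+s/(\gamma\varepsilon))$ examples.*

*Conversely, suppose any class has a sketching scheme with $s'\ge1$ bits that answers each query within $\varepsilon\le1/8$ with probability at least $5/6$. Then that class is $(O(s'),4\varepsilon)$-learnable.*

## 4 Lower Bounds

### 4.1 Main Results: Both Costs Are Optimal

**Theorem 3.** *There is a constant $C$ such that, for all $n\ge C$, $\Lambda\ge n^C$ and $d\ge n$, some rotation-invariant, $\Lambda$-Lipschitz, $(n,1/20)$-learnable class has the following property. Every sketching scheme that answers each query with error below $1/2$, with probability at least $2/3$, needs*
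$$\Omega(n^2\log\Lambda)\ \text{bits of memory}\qquad\text{and}\qquad\Omega(n\log\Lambda)\ \text{bits of hash value}.$$

At $\varepsilon=1/20$, one row of Theorem 2 has error $0.3$ and meets both bounds up to constants. So in this range, L2 LSH is optimal in the worst case among all model-independent hash families.

Rotation invariance cannot be dropped from Theorem 2. Take $2^{\Omega(d)}$ points $c_0,c_1,\dots$ on $\mathbb S$ at mutual distance at least 1, and let
$$f_t(x)=\big(1-\operatorname{dist}(x,\{c_u:u\le t\})\big)_+.$$
These functions are 1-Lipschitz and totally ordered, so no two points are shattered at any threshold. Steps 3 and 4 of the proof of Theorem 3 show that the class is $(O(1),1/20)$-learnable and needs $\Omega(d)$ bits.

### 4.2 Discussion on Limitations

The hypothesis is distribution-free learnability, and the savings appear when $n\ll d$. The guarantee holds for each fixed query, not for all queries simultaneously. The minimax encoder is an existence result. Unlike a RACE array, a row is stored implicitly and is not linear in $f$. For a particular architecture, direct compression may give better exponents. We have not optimized the dependence on $\varepsilon$.

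## 5 Conclusion

For rotation-invariant Lipschitz models, small sketches and small samples are equivalent, up to constant factors in the accuracy. Sample complexity $n$ gives sketch size $O(n^2\log(n\Lambda))$, and sketch size $s$ gives sample complexity $O(s)$. The quadratic loss is necessary, and the L2 LSH family used in [1] attains it.

## A Appendix

### A.1 Proof of Lemma 1

We use random selector bits and bound the information that the labels reveal about them, in the spirit of [16].

Draw $x_1,\dots,x_m\sim\mu$ and fair bits $\sigma_1,\dots,\sigma_m$, all independent. Let $V$ be spanned by the first coordinate vector and the points $x_i$ with $\sigma_i=1$. Let $U$ be Haar distributed among the orthogonal maps that fix $V$ pointwise.

Run $\mathcal A$ with target $f\circ U\in\mathcal F$ and the uniform distribution on the list $x_1,\dots,x_m$. The training indices $i_1,\dots,i_n$ and the test index $j$ are independent and uniform. The prediction $\hat y$ satisfies
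$$\Pr(|\hat y-f(Ux_j)|>\varepsilon)\le\delta. \tag{3}$$

Let $Y$ be the vector of rounded training labels. Let $Z$ consist of all the points, the training indices and the learner's coins. The selector bits are independent given $Z$, and $Y$ takes at most $Q^n$ values. Hence, in nats,
$$I(\sigma_j;Y,Z,j)=\frac1m\sum_{i=1}^m I(\sigma_i;Y\mid Z)\le\frac{I(\sigma;Y\mid Z)}m\le\frac{n\ln Q}m\le\frac\delta8 .$$

The event $E=\{|\hat y-f(x_j)|>\varepsilon\}$ is determined by $(Y,Z,j)$. Put $p_u=\Pr(E\mid\sigma_j=u)$ and $\bar p=(p_0+p_1)/2$. Data processing and the inequality $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ give
$$\frac\delta8\ge\frac12\sum_{u=0}^1(\sqrt{p_u}-\sqrt{\bar p})^2\ge\frac14(\sqrt{p_0}-\sqrt{p_1})^2 .$$
If $\sigma_j=1$ then $Ux_j=x_j$, so (3) gives $p_1\le2\delta$. Therefore $p_0\le2p_1+\delta\le5\delta$. Using (3) again,
$$\Pr\big(|f(Ux_j)-f(x_j)|>2\varepsilon\mid\sigma_j=0\big)\le7\delta .$$

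Given $\sigma_j=0$, the point $x_j$ has law $\mu$ and is independent of $V$. Given also $x_j$ and $V$, the point $Ux_j$ has the law of $X(B^\top x_j)$. So some realization of $V$ satisfies the required bound, and its dimension is between $1$ and $m+1$.

If its codimension is below $2n$, then $d\le m+2n\le 2m$. In that case take $V=\mathbb R^d$, for which the probability is zero. ∎

### A.2 Proof of Lemma 2

Let
$$\Gamma=(1-r^2/2)\mathbf 1\mathbf 1^\top+(r^2/2)I_N .$$
This matrix is positive semidefinite with unit diagonal. Since $d\ge N$, we can fix $z_1,\dots,z_N\in\mathbb S$ with Gram matrix $\Gamma$.

Draw $\sigma\in\{0,1\}^N$ uniformly and put $v_i^\sigma=v+\sigma_i(v_i-v)$. For $\alpha\in\mathbb R^N$, write $A=\sum_i\alpha_i$ and $\alpha^\sigma=(\sigma_i\alpha_i)_i$. By (2),
$$\begin{aligned}
\Big|\sum_i\alpha_iv_i^\sigma\Big|^2
&=(1-r^2)A^2+2A\langle\Delta^\top v,\alpha^\sigma\rangle+|\Delta\alpha^\sigma|^2\\
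&\le(1-r^2)A^2+\tfrac{r^2}4(A^2+|\alpha|^2)+\tfrac{r^2}4|\alpha|^2\ \le\ \alpha^\top\Gamma\alpha .
\end{aligned}$$
So the matrix $(\Gamma_{ij}-\langle v_i^\sigma,v_j^\sigma\rangle)_{ij}$ is positive semidefinite. Since $\dim V^\perp\ge N$, it is the Gram matrix of some $u_1,\dots,u_N\in V^\perp$.

Apply one Haar-random orthogonal map of $V^\perp$ to all the $u_i$, and then set $y_i=Bv_i^\sigma+u_i$. These points have three properties.

- **(a)** Their Gram matrix is $\Gamma$. Hence $y_i=Uz_i$ for all $i$, for some $U\in O(d)$.
- **(b)** Given $\sigma$, the point $y_i$ has the law of $X(v_i^\sigma)$.
- **(c)** For any index set $I$, the law of $(y_i)_{i\in I}$ given $\sigma$ depends only on $(\sigma_i)_{i\in I}$. Indeed, the law of a randomly rotated tuple is determined by its Gram matrix.

Run $\mathcal A$ with target $f\circ U\in\mathcal F$ and the uniform distribution on the list $z_1,\dots,z_N$. By (a), the true label of $z_i$ is $f(y_i)$. Let $j$ be the test index and $\hat y$ the prediction.

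Let $E$ be the event that $j$ is not a training index, so that $\Pr(E)\ge1/2$. Given $E$, the index $j$ is uniform. By (c), given $E$, the bit $\sigma_j$ is fair and independent of $\hat y$. Put
$$e_u=\Pr(|\hat y-f(y_j)|>\varepsilon\mid E,\sigma_j=u).$$
Each conditioning event has probability at least $1/4$, so $e_0+e_1\le4\delta$. By (b) and the triangle inequality,
$$\begin{aligned}
\frac1N\sum_j\Pr(|f(X(v_j))-t|>4\varepsilon)
&\le e_1+\Pr(|\hat y-t|>3\varepsilon\mid E,\sigma_j=1)\\
&=e_1+\Pr(|\hat y-t|>3\varepsilon\mid E,\sigma_j=0)\\
&\le e_1+e_0+\Pr(|f(X(v))-t|>2\varepsilon).\qquad∎
\end{aligned}$$

### A.3 Proof of Theorem 1

We use a standard estimate [17, Corollary 5.35]:

**(G)** For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$.

Take $V$ from Lemma 1. Fix $x\in\mathbb S$, and put $v=B^\top x$, $r=\sqrt{1-|v|^2}$ and $H=GB$. We show that
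$$\Pr_{G,e}(|f(\hat x)-f(x)|>4\varepsilon)\le\Pr_e(|f(X(v))-f(x)|>2\varepsilon)+5\delta. \tag{4}$$
Averaging (4) over $x\sim\mu$ gives the bound $12\delta$ of the theorem.

If $r=0$, then $\hat x=x$ almost surely. So assume $r>0$, which implies $V\neq\mathbb R^d$. Then $Gx=Hv+rg$, where $g\sim N(0,I_K/K)$ is independent of $H$.

By (G), for $C_0$ large, the smallest singular value of $H$ is at least $1/2$ with probability at least $1-\delta/2$. Fix such an $H$. Then $\tau\le4k/K\le1/2$.

**Independent reconstructions.** Take $N=2n$ independent copies $g_1,\dots,g_N$ of $g$. Let $v_i$ consist of the first $k$ coordinates of $\operatorname{rec}(H,Hv+rg_i)$. The last coordinate of $\operatorname{rec}$ is nonnegative, so each $X(v_i)$ has the law of $\hat x$ given $H$.

Define the linear map
$$Mg=\Big(H^+g,\ \sqrt{\tfrac{(1-\tau)K}{K-k}}\,(I-HH^+)g\Big).$$
Its two components act on orthogonal subspaces, so $\|M\|\le2$. Also $\mathbb E|Mg|^2=\tau+(1-\tau)=1$. Put
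$$\xi_i=H^+g_i,\qquad\beta_i=\langle v,\xi_i\rangle,\qquad\gamma_i=|Mg_i|^2-1 .$$
The definition of $\operatorname{rec}$ gives
$$v_i=\frac{v+r\xi_i}{\lambda_i},\qquad\lambda_i=\sqrt{1+2r\beta_i+r^2\gamma_i}. \tag{5}$$

Let $\Xi$ be the matrix with columns $\xi_i$. Applying (G) to the projections of the $g_i$ on the range of $H$ gives $\mathbb E\|\Xi\|^2\le C(k+N)/K$. Moreover,
$$\mathbb E|\gamma|^2=2N\|M^\top M\|_F^2/K^2\le32N/K .$$
Put $\kappa=1/100$. For $C_0$ large, Markov's inequality shows that with probability at least $1-\delta/2$,
$$\|\Xi\|\le\kappa\qquad\text{and}\qquad|\gamma|\le\kappa . \tag{6}$$
On this event $|\beta|\le\kappa$, and every $\lambda_i\ge1/2$.

**Event (6) implies condition (2).** By (5),
$$v_i-v=\frac{r\xi_i+(1-\lambda_i)v}{\lambda_i},\qquad|1-\lambda_i|\le|1-\lambda_i^2|\le r(2|\beta_i|+|\gamma_i|).$$
Hence $\|\Delta\|\le2(\kappa r+3\kappa r)\le r/2$.

For the second condition, write $\lambda_i=1+r\beta_i+\theta_i$. Then
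$$\theta_i=\frac{r^2(\gamma_i-\beta_i^2)}{\lambda_i+1+r\beta_i},\qquad\text{so}\qquad|\theta_i|\le r^2(|\gamma_i|+|\beta_i|).$$
Since $|v|^2=1-r^2$, the terms of first order in $r$ cancel:
$$\lambda_i\langle v,v_i-v\rangle=r\beta_i-(r\beta_i+\theta_i)(1-r^2)=r^3\beta_i-(1-r^2)\theta_i .$$
Hence $|\Delta^\top v|\le2(\kappa+2\kappa)r^2\le r^2/4$.

Apply Lemma 2 with $t=f(x)$ to each realization of $g_1,\dots,g_N$ that satisfies (6), and average. The exceptional events for $H$ and for (6) add at most $\delta$. This proves (4). ∎

### A.4 Proof of Theorem 2

**Step 1: finite precision.** Call $(H,z)$ *regular* if $|z|$ and all singular values of $H$ lie in $[1/2,2]$. By (G), for each $x$, the pair $(GB,Gx)$ is regular with probability at least $1-\delta$.

Consider the larger set on which these quantities lie in $[1/3,3]$. There $\tau\le9k/K\le1/2$. The maps $H^+$, $\tau$, $a$ and $\rho$ are bounded and locally Lipschitz on this set, with absolute constants, in the norm $\|H\|+|z|$. For $\tau$ this uses $\|\cdot\|_F\le\sqrt k\,\|\cdot\|$. Also
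$$|z|^2=|Ha|^2+|z-Ha|^2\le9|a|^2+2\rho^2,$$
so $|(a,\rho)|\ge1/9$. Integrating along a segment, we get
$$|\operatorname{rec}(H,z)-\operatorname{rec}(H',z')|\le C\big(\|H-H'\|+|z-z'|\big)$$
whenever $(H,z)$ is regular and $\|H-H'\|+|z-z'|\le1/6$.

When $(GB,Gx)$ is regular, no clipping occurs, $\|GB-H'\|\le wK$ and $|Gx-wh(x)|\le w\sqrt K$. Rounding and normalizing add at most $Cw\sqrt K$. If $V=\mathbb R^d$, the coordinate that $\pi$ deletes is zero in $\operatorname{rec}(GB,Gx)$. So in all cases, for $c$ small enough,
$$|\Phi\pi(h(x))-\hat x|\le CwK\le\varepsilon/(2\Lambda). \tag{7}$$

**Step 2: a given query distribution.** Run Algorithm 1 for $\mu$, and let $x\sim\mu$. Both $\Phi$ and $J$ are linear isometries, so $\Phi=UJ$ for some $U\in O(d)$.

Given $G$, $b$ and $e$, the points $J\pi_1,\dots,J\pi_n,J\pi(h(x))$ are independent and identically distributed on $\mathbb S$. The stored labels are the rounded values of $f\circ U\in\mathcal F$ at the first $n$ of them. So the row's answer is within $\varepsilon$ of $f(\Phi\pi(h(x)))$, except with probability $\delta$.

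Combine this with Theorem 1 and (7). The answer is within $4\varepsilon+\varepsilon/2+\varepsilon=5.5\varepsilon$ of $f(x)$, except with probability $0.14$.

**Step 3: every query.** Let $\mathcal N$ be a finite net of $\mathbb S$ with mesh $\min\{\varepsilon/(2\Lambda),\ \delta w/\sqrt K\}$. The hash family and Algorithm 2 do not depend on $\mu$.

To each randomized encoder of $f$, associate its vector in $[0,1]^{\mathcal N}$ of probabilities of an error above $5.5\varepsilon$. Encoders can be mixed, so these vectors form a convex set. Suppose this set missed $(-\infty,0.15)^{\mathcal N}$. A separating hyperplane would then give a distribution $\mu$ on $\mathcal N$ under which every encoder fails with probability at least $0.15$. This contradicts Step 2. So one encoder fails with probability below $0.15$ at each net point.

For $x\in\mathbb S$, let $x'$ be a nearest net point. The random offset $b$ gives
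$$\Pr(h(x)\ne h(x'))\le\mathbb E\|G(x-x')\|_1/w\le\sqrt K\,|x-x'|/w\le\delta .$$
Also $|f(x)-f(x')|\le\varepsilon/2$. So the answer at $x$ is within $6\varepsilon$ of $f(x)$, except with probability $0.16<1/6$. For $L$ independent rows, Hoeffding's inequality bounds the failure probability of the median by $e^{-2L/9}$.

**Step 4: size.** A hash value consists of $K$ integers of $O(\log(1/w))$ bits each. A row stores $k$, $k'$, a further $Kk+nk'=O(m^2)$ such integers, and $n$ labels of $\lceil\log_2Q\rceil$ bits. Finally, $\log(1/w)=O(\log(m\Lambda/\varepsilon))$. ∎

### A.5 Proof of Corollary 1

We pass from a sketch to a random finite class, as in [15]. Take $L=O(\log(1/\varepsilon))$ rows, so that the failure probability is at most $\varepsilon$. Given the seed, the possible strings decode to a class $\mathcal G$ of at most $2^s$ functions with values in $[0,1]$. For every $f\in\mathcal F$, the encoder selects $g\in\mathcal G$ with $\mathbb E|g(x)-f(x)|\le7\varepsilon$ at each $x$.

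Exponential weights over $\mathcal G$ has regret at most $\sqrt{T\ln|\mathcal G|/2}$ against $\mathcal G$ [18]. This proves part 1.

On $T$ examples, the exponential mechanism [19] is $\gamma$-private and selects a member of $\mathcal G$ with expected excess empirical risk $O(s/(\gamma T))$. The expected uniform deviation over $\mathcal G$ is $O(\sqrt{s/T})$. This proves part 2.

For the converse, take the median of $O(1)$ independent sketches to reduce the failure probability to $10^{-3}$. At accuracy $4\varepsilon$, labels are rounded by less than $\varepsilon$. Among the $2^{O(s')}$ decoded functions, choose one that differs from the fewest training labels by more than $2\varepsilon$. By uniform convergence over this finite class, its error on a new point exceeds $3\varepsilon$ with probability at most $10^{-3}+O(\sqrt{s'/T})$. This is at most $\delta$ for some $T=O(s')$. ∎

### A.6 Proof of Theorem 3

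Put $\varepsilon=1/20$, $\eta=\Lambda^{-1/2}$ and $p=\lfloor n/C_1\rfloor$, where $C_1=2\cdot10^5$. For $C$ large, $p\ge10$, the number $\eta$ is below any prescribed absolute constant, and $\eta^{-\varepsilon}\ge2p+1$. Let
$$\ell=\lfloor\log_2(\eta^{-p/10}/p)\rfloor=\Theta(p\log\Lambda),\qquad D=p2^\ell\le\eta^{-p/10}.$$

**Step 1: a rigid code.** Choose $D$ codewords $c_{j,u}$, for $1\le j\le p$ and $0\le u<2^\ell$, independently and uniformly on the unit sphere of $\mathbb R^p\subseteq\mathbb R^d$. With positive probability both of the following hold.

- **(i)** Distinct codewords are more than $\eta$ apart.
- **(ii)** No $p\times p$ matrix $W$ with $\|W\|\le1$ satisfies $|Wc-c'|\le2\eta$ for $2p$ disjoint ordered pairs $(c,c')$ of distinct codewords.

To see this, note that any ball of radius $3\eta$ has spherical measure at most $(C'\eta)^{p-1}$. So (i) fails with probability at most $D^2(C'\eta)^{p-1}<1/2$. For (ii), take an $\eta$-net of the operator-norm unit ball, of size at most $(3/\eta)^{p^2}$. The failure probability is at most
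$$(3/\eta)^{p^2}D^{4p}(C'\eta)^{2p(p-1)}\le(C''\eta^{0.4})^{p^2}<1/2 .$$

Fix such a code. Define $\psi$ to be $1$ on $[0,\eta^2]$ and $0$ on $[\eta,\infty)$, with $\psi(\eta^{1+\theta})=\theta$ for $0\le\theta\le1$. This function is $\eta^{-2}$-Lipschitz. For $t\in\{0,\dots,2^\ell-1\}^p$ and $U\in O(d)$, put
$$T_t=\{c_{j,u}:u\le t_j\},\qquad f_{U,t}(x)=\psi(\operatorname{dist}(Ux,T_t)).$$
These functions form a rotation-invariant, $\Lambda$-Lipschitz class $\mathcal F$.

**Step 2: few points are shattered.** Fix $\theta\in\{\varepsilon,2\varepsilon,\dots,19\varepsilon\}$. Say that $x_1,\dots,x_N$ are *shattered at $\theta$* if, for every $I\subseteq[N]$, some $f\in\mathcal F$ is at least $\theta+\varepsilon$ on the points indexed by $I$ and below $\theta$ on the others. We show that then $N<64p$.

Put $a=\eta^{1+\theta+\varepsilon}$. For every $I$ there are $U_I\in O(d)$ and a set $T_I$ of the form $T_t$ such that
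$$\operatorname{dist}(U_Ix_i,T_I)\le a\ \ (i\in I),\qquad\operatorname{dist}(U_Ix_i,T_I)>(2p+1)a\ \ (i\notin I). \tag{8}$$
In particular, the points $x_i$ are more than $2a$ apart. Write $U_0=U_{[N]}$, and choose codewords $c_i$ with $|U_0x_i-c_i|\le a$. These codewords are distinct.

Now fix $I$. For $i\in I$, choose $c_i'\in T_I$ with $|U_Ix_i-c_i'|\le a$. These are also distinct. The map $W=U_IU_0^{-1}$ satisfies $|Wc_i-c_i'|\le2a\le2\eta$, and so does its compression to $\mathbb R^p$.

Each pair $(c_i,c_i')$ shares a codeword with at most two others. So any $6p$ pairs with $c_i\ne c_i'$ would contain $2p$ disjoint ones, contrary to (ii). Hence the set $I'=\{i\in I:c_i'=c_i\}$ omits fewer than $6p$ elements of $I$.

Choose $I_0\subseteq I'$ so that $(c_i)_{i\in I_0}$ is a basis of maximum volume for the span of $(c_i)_{i\in I'}$. Then $|I_0|\le p$. By Cramer's rule, every $c_i$ with $i\in I'$ lies in
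$$P=\Big\{\sum_{j\in I_0}\alpha_jc_j:|\alpha_j|\le1\Big\}.$$
Let $I''=\{i\in[N]:c_i\in T_I\cap P\}$, so that $I'\subseteq I''$. For $i\in I''$, linearity gives $|Wc_i-c_i|\le2pa$. Therefore $|U_Ix_i-c_i|\le(2p+1)a$, and (8) forces $i\in I$. Thus $I'\subseteq I''\subseteq I$.

It follows that $I$ is determined by three pieces of data:

- the set $I_0$, of size at most $p$;
- for each block $j$, the index $i$, if there is one, for which $c_i=c_{j,u}\in T_I$ with $u$ largest (these at most $p$ indices determine which $c_i$ lie in $T_I$);
- the set $I\setminus I''$, of size below $6p$.

For $N\ge p$ this gives $2^N\le(eN/p)^{8p}$, which is false for $N\ge64p$.

**Step 3: the class is learnable.** We use the one-inclusion predictor [20], in its form for partial concepts [21]. If a family of $\{0,1,\ast\}$-valued functions shatters no $v+1$ points, then some rule with $n$ independent examples has the following guarantee: the probability that the test label is in $\{0,1\}$ and is mispredicted is at most $v/(n+1)$. The rule discards examples labelled $\ast$ and uses the one-inclusion graph of the binary patterns on the remaining points.

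For each of the 19 thresholds $\theta$, assign label $1$ where $f\ge\theta+\varepsilon$, label $0$ where $f<\theta$, and $\ast$ elsewhere. These labels are determined by $[f]$. By Step 2, all 19 predictors are correct wherever the label is defined, except with probability at most $19\cdot64p/(n+1)\le\delta$.

If $\nu$ of the predictors output $1$, we predict $(\nu+1)\varepsilon$. When they are all correct and $j\varepsilon\le f(x)<(j+1)\varepsilon$, we have $\nu\in\{j-1,j\}$, so the error is at most $\varepsilon$. Hence $\mathcal F$ is $(n,\varepsilon)$-learnable.

**Step 4: information.** This step is the augmented-indexing argument [22]. By (i), $f_{\mathrm{Id},t}(c_{j,u})=\mathbf 1[u\le t_j]$. So the scheme decides each such comparison with probability at least $2/3$. Let $\kappa_0=1-H_2(1/3)>0$, where $H_2$ is the binary entropy.

Take $t$ uniform. Given a prefix of the binary expansion of $t_j$, its next bit equals $\mathbf 1[u\le t_j]$, where $u$ is that prefix followed by $10\cdots0$. This bit can be recovered with probability at least $2/3$ from the prefix, the seed and the stored string. By Fano's inequality and the chain rule, the string has at least $\kappa_0p\ell=\Omega(n^2\log\Lambda)$ bits.

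Now take $u$ uniform and use the query $c_{1,u}$. Given a prefix of $u$, let $t_1$ be that prefix followed by $01\cdots1$, and let the other $t_j$ be zero. The next bit of $u$ is $0$ exactly when $u\le t_1$. By running the encoder on $f_{\mathrm{Id},t}$, this bit can be recovered with probability at least $2/3$ from the prefix, the seed and the hash value. So the hash value has at least $\kappa_0\ell=\Omega(n\log\Lambda)$ bits. ∎
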